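\documentclass[12pt,reqno]{amsart}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\e}{\boldsymbol{e}}

\title{Bucket Brigades: Four Workers Are Necessary and Sufficient for Infinitely Many Stable Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{37N40, 90B30}
\keywords{bucket brigades; coexisting attractors; piecewise affine maps; production line}

\begin{document}

\begin{abstract}
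A bucket brigade whose workers are ordered from the slowest to the fastest converges to a fixed point. Alghouass, Driouch, Lagmah, and Meunier (2026) proved that, in the no-station setting, the fixed point is unique for every order. They also listed the asymptotic behaviors of three workers with constant velocities ordered from the fastest to the slowest, and raised the problem of describing the behaviors of four workers and more.

We show that, from four workers on, no finite list exists in general, even for a single team and even if only asymptotically stable cycles are counted. For every $n\geq 4$, there are constant velocities for which the no-station bucket brigade with $n$ workers has infinitely many such cycles, with pairwise distinct production rates. One misplaced worker is enough. The bound on the number of workers is sharp: with at most three workers and constant velocities, the number of asymptotically stable cycles is always finite.
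\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context}
In a bucket brigade, $n$ workers carry one item each along a production line, and none of them may pass another. When the last worker finishes an item, every worker takes over the item of the preceding one, and the first worker starts a new item. Bartholdi and Eisenstein~\cite{BE} proved that such a line balances itself when the workers are ordered from the slowest to the fastest: the hand-over positions converge to a fixed point. For other orders the line may settle on a cycle. Bartholdi, Bunimovich, and Eisenstein~\cite{BBE} drew a map of the cycles of two and three workers with constant velocities, partly from experiments, and noticed that the outcome can depend on the initial positions.

Alghouass, Driouch, Lagmah, and Meunier~\cite{ADLM} recently obtained two results that limit this dependence when the line is not divided into stations. First, the fixed point is unique, whatever the number and the order of the workers. Second, three workers with constant velocities $v_3\leq v_2<v_1$ either stay at the fixed point or end up on one of two explicit $3$-cycles. Their paper closes with the problem of describing the asymptotic behavior of four workers and more with constant velocities.

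One may hope for a common extension of these two results, stating that a given team has only finitely many stable regimes. We determine the numbers of workers for which this holds for stable cycles: it is true up to three workers, and false from four workers on. To our knowledge, neither half of this statement was known.

Outside production lines, the coexistence of infinitely many stable cycles goes back to Newhouse~\cite{Newhouse}, from whom we borrow the use of the Baire category theorem. For continuous piecewise affine maps, the closest works we know are those of Simpson~\cite{Simpson} and of Simpson and Tuffley~\cite{ST}. There, the stable cycles accumulate on an orbit homoclinic to a saddle, and the examples are obtained by imposing three equations on the coefficients of the map. They do not tell whether the phenomenon occurs for bucket brigades, which have only three parameters altogether when there are four workers. Our mechanism is different: it requires two equations and uses no saddle. It starts from a family of invariant ellipses, as in the center bifurcation studied by Sushko and Gardini~\cite{SG}.

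\subsection{Model}
We work in the no-station setting of~\cite{ADLM}, with instantaneous walk-backs and constant velocities $v_1,\ldots,v_n>0$. The line is the interval $[0,1]$. A worker who catches up with a slower one is \emph{blocked} and follows at the slower pace. A \emph{reset} occurs each time worker $n$ reaches position~$1$. Just after a reset, worker $1$ is at $x_1=0$ and the other positions form a point of
\[
\triangle \coloneqq \{(x_2,\ldots,x_n)\colon 0\leq x_2\leq\cdots\leq x_n\leq 1\}\,.
\]
The next reset occurs after a time $(1-x_n)/v_n$. The \emph{reset function} $f\colon\triangle\to\triangle$ gives the new positions:
\begin{equation}\label{eq:reset}
x'_{i+1}=\min_{i\leq j\leq n}\Bigl(x_j+v_j\,\frac{1-x_n}{v_n}\Bigr)\qquad\text{for } i=1,\ldots,n-1\,.
\end{equation}
It is unchanged when all velocities are multiplied by the same number.

A \emph{cycle} is a periodic orbit. We call it \emph{stable} if it is asymptotically stable: orbits starting close enough to the cycle remain as close to it as we wish and converge to it. The \emph{production rate} of a cycle is its number of resets divided by its duration. It is the long-run number of items per unit of time for every initial position attracted by the cycle.

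\subsection{Main contributions}

\begin{theorem}\label{thm:infinite}
For every $n\geq 4$, there are uncountably many choices of constant velocities with $v_n=1$ for which the reset function has infinitely many stable cycles with pairwise distinct production rates. They can be chosen so that all workers except worker $n-3$ are ordered from the slowest to the fastest.
\end{theorem}

Such a team has a unique fixed point, and yet it has infinitely many long-run production rates, each of which is obtained from a nonempty open set of initial positions. Moving a single worker restores convergence to the fixed point, by the theorem of Bartholdi and Eisenstein.

For four workers, we can say where to find the velocities. Let $\Gamma$ be the set of triples $(a,b,c)$ such that
\begin{equation}\label{eq:curve}
a(1-c)=1+b(c-b)\quad\text{and}\quad (2+b-2c)^2(1+bc^2-b^2)=\bigl(1+b-(1+b-c)^2\bigr)^2 .
\end{equation}

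\begin{theorem}\label{thm:four}
The set $\Gamma$ contains a point $(a_0,b_0,4/5)$ with $0.56<b_0<0.57$, and a smooth open arc through this point with the following property. For every $(a,b,c)$ in a dense $G_\delta$ subset of the arc, the reset function for the velocities $(a,b,c,1)$ has infinitely many stable cycles with pairwise distinct production rates.
\end{theorem}

These velocities are approximately $(5.67,\,0.56,\,0.8,\,1)$. The idea is to consider the regime in which worker~$1$ is blocked in every other round. The first equation in~\eqref{eq:curve} turns this regime into a rotation along concentric ellipses. The regime can be left in two ways: a blocking may be added, or a blocking may be missed. The second equation makes both events begin on the same ellipse. An added blocking then pushes the system inward, a missed blocking pushes it outward, and the stable cycles are those on which the two effects compensate.

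The velocities of Theorem~\ref{thm:four} lie on a curve and come from a category argument. Any finite number of the cycles, however, survives a perturbation of the velocities.

\begin{corollary}\label{cor:open}
For all $n\geq 4$ and $K\geq 1$, there is a nonempty open set of constant velocities for which the reset function has at least $K$ stable cycles with pairwise distinct production rates. In particular, this happens for some integer velocities.
\end{corollary}

Our last theorem shows that four workers are needed. It covers every order of the workers, and in particular the regions of~\cite{BBE} for which no classification has been proved in~\cite{ADLM}.

\begin{theorem}\label{thm:three}
For $n\leq 3$ and every choice of constant velocities, the reset function has finitely many stable cycles.
\end{theorem}

The proof shows that the stable cycles can all be found by following finitely many initial positions. This is the strategy used by Singer~\cite{Singer} for smooth maps of the interval.

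\section{Proofs}

\subsection{A criterion for infinitely many stable cycles}\label{subsec:criterion}
Let $I\subseteq(0,1/2)$ be an open interval, and let $d\geq 3$. All objects in this subsection are $C^1$ functions of a parameter $t\in I$. Set
\[
\lambda\coloneqq e^{2\pi\ii t}\,,\qquad \omega_1\coloneqq 1\,,\qquad \omega_2\coloneqq e^{2\pi\ii\gamma(t)}\,,
\]
where $\gamma$ is real-valued. On the real vector space $\CC\times\R^{d-2}$, consider
\[
R(\zeta,w)\coloneqq(\lambda\zeta,Sw)\qquad\text{and}\qquad h_j(\zeta,w)\coloneqq\Re(\bar\omega_j\zeta)+\ell_j(w)-1\quad(j=1,2)\,,
\]
where $S$ is a matrix of spectral radius smaller than $1$ and $\ell_1,\ell_2$ are linear forms. Given two vectors $K_1,K_2$, define
\begin{equation}\label{eq:model}
F(X)\coloneqq RX+h_1(X)^+K_1+h_2(X)^+K_2\,,
\end{equation}
where $h^+\coloneqq\max(h,0)$. We write the first component of $K_j$ as $\lambda\omega_jk_j$, with $k_j\in\CC$. Finally, let $\tau$ be a linear form, and set $\tau_j\coloneqq\tau\bigl((\Id-R)^{-1}K_j\bigr)$.

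A cycle of $F$ of length $N$ is \emph{regular} if, at each of its points, $h_1$ and $h_2$ are nonzero and not both positive, and the derivative of $F^N$ has spectral radius smaller than~$1$. A regular cycle is stable. It also persists, and moves continuously, under small changes of the data.

\begin{lemma}\label{lem:criterion}
Assume that the following conditions hold on $I$:
\begin{enumerate}[label=\textup{(H\arabic*)}]
\item\label{H1} $0<\gamma'(t)<1$.
\item\label{H2} $\Re k_1<0<\Re k_2$ and $|(1+\Re k_1)(1+\Re k_2)|<1$.
\item\label{H3} $\Im(\bar k_1k_2)<0$.
\item\label{H4} $\tau_1\Re k_2\neq\tau_2\Re k_1$.
\end{enumerate}
Then, for every $t$ in a dense $G_\delta$ subset of $I$, the map $F$ has a sequence of regular cycles over which the averages of $\tau$ are nonzero and tend to $0$.
\end{lemma}

\begin{proof}
For an integer $q\geq1$, let $U_q$ be the set of $t$ for which $F$ has a regular cycle over which the average of $\tau$ has absolute value in $(0,1/q)$. This set is open. By the Baire category theorem, it suffices to prove that it meets every compact interval $J\subset I$ with nonempty interior.

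Fix such a $J$. There are $\delta>0$ and $r<1$ such that, on $J$, we have $\delta\leq\gamma'\leq1-\delta$ and $\|S^l\|=O(r^l)$. Throughout the proof, $N$ is a large prime and all estimates are uniform on $J$.

\smallskip
\emph{Step 1: a rational parameter.}
Consider the integers $p$ such that $p/N$ is interior to $J$. Call $p$ \emph{bad} if $\gamma(p/N)-jp/N$ is within $1/N$ of an integer for some integer $j$ with $|j|\leq N^{1/3}$. For a fixed $j$, the function $\gamma(t)-jt$ is monotone, with a derivative between $\delta$ and $|j|+1$ in absolute value. It thus comes within $1/N$ of $O(|j|+1)$ integers, each of which accounts for at most $2/\delta+1$ values of $p$. Hence there are only $O(N^{2/3})$ bad integers, and we can find two consecutive integers that are not bad.

The two corresponding values of $N\gamma(p/N)$ differ by a number in $[\delta,1-\delta]$, so one of them is at distance at least $\delta/2$ from the integers. We keep this $p$ and set $t_0\coloneqq p/N$. At $t_0$, the number $\lambda$ is a primitive $N$th root of unity, and we can write
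\begin{equation}\label{eq:alpha}
\omega_2=\lambda^me^{-\ii\alpha}\qquad\text{with}\qquad \frac{\pi\delta}{N}\leq\alpha<\frac{2\pi}{N}\quad\text{and}\quad 0\leq m<N\,.
\end{equation}
Since $p$ is not bad, both $m$ and $N-m$ are larger than $N^{1/3}$.

\smallskip
\emph{Step 2: a borderline cycle.}
Set $\zeta_0\coloneqq e^{-\ii\alpha/2}/\cos(\alpha/2)$ and $X_0\coloneqq(\zeta_0,0)$. At $t_0$, for $0\leq l<N$,
\[
h_1(R^lX_0)=\frac{\cos(2\pi lp/N-\alpha/2)}{\cos(\alpha/2)}-1\,,\qquad
h_2(R^lX_0)=\frac{\cos(2\pi(l-m)p/N+\alpha/2)}{\cos(\alpha/2)}-1\,.
\]
The first quantity vanishes for $l=0$ and the second one for $l=m$. The other $2N-2$ values are negative, because $0<\alpha<2\pi/N$. For every $t$, define the affine maps
\[
F_j(X)\coloneqq RX+h_j(X)K_j\qquad\text{and}\qquad G_t\coloneqq R^{N-m-1}\circ F_2\circ R^{m-1}\circ F_1\,.
\]
We have just seen that $G_{t_0}(X_0)=R^NX_0=X_0$.

\smallskip
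\emph{Step 3: the linear part of $G_{t_0}$ has spectral radius smaller than $1$.}
Replacing $S^{m-1}$ and $S^{N-m-1}$ by $0$ changes this linear part by $O(r^{N^{1/3}})$. The modified linear map takes its values in $\CC\times\{0\}$, and by~\eqref{eq:alpha} its restriction to this plane is $M_2M_1$, where
\[
M_1\zeta=\zeta+k_1\Re\zeta\qquad\text{and}\qquad M_2\zeta=\zeta+e^{-\ii\alpha}k_2\Re(e^{\ii\alpha}\zeta)\,.
\]
The determinant of $M_2M_1$ is $\kappa\coloneqq(1+\Re k_1)(1+\Re k_2)$, and its trace is
\[
2+\Re k_1+\Re k_2+\Re(e^{\ii\alpha}k_1)\Re(e^{-\ii\alpha}k_2)\,.
\]
Its characteristic polynomial is therefore $(z-1)(z-\kappa)+\chi z$, with
\[
\chi\coloneqq\Re k_1\Re k_2-\Re(e^{\ii\alpha}k_1)\Re(e^{-\ii\alpha}k_2)=-\sin\alpha\;\Im(e^{-\ii\alpha}\bar k_1k_2)\,.
\]
By~\ref{H3} and~\eqref{eq:alpha}, the number $\chi$ lies between two positive constant multiples of $1/N$. Since $r^{N^{1/3}}=o(1/N)$, the characteristic polynomial $\Pi$ of the linear part of $G_{t_0}$ satisfies $\Pi(1)>0$, and its coefficients are within $O(1/N)$ of those of $z^{d-2}(z-1)(z-\kappa)$.

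By~\ref{H2}, the number $|\kappa|$ is bounded on $J$ by a constant smaller than $1$. For large $N$, the polynomial $\Pi$ has thus $d-1$ roots in a fixed disk of radius smaller than $1$ around the origin. Its last root is close to $1$, and is therefore real. The inequality $\Pi(1)>0$ shows that this root is smaller than $1$.

\smallskip
\emph{Step 4: moving the parameter.}
We now keep $N$ and $m$ fixed. For $t$ close to $t_0$, the linear part of $G_t$ still has spectral radius smaller than $1$. Hence $G_t$ has a unique fixed point $X(t)=(\zeta(t),w(t))$, which is $C^1$ in $t$, and $X(t_0)=X_0$. The functions
\[
\eta_1(t)\coloneqq h_1(X(t))\qquad\text{and}\qquad\eta_2(t)\coloneqq h_2\bigl(R^{m-1}F_1(X(t))\bigr)
\]
vanish at $t_0$. The first component of the equation $G_t(X(t))=X(t)$ reads
\[
\zeta=\lambda^N\bigl(\zeta+\eta_1k_1+\eta_2\lambda^{-m}\omega_2k_2\bigr)\,.
\]
Differentiating at $t_0$ and multiplying by $e^{\ii\alpha/2}$, we get
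\[
\eta_1'(t_0)\,e^{\ii\alpha/2}k_1+\eta_2'(t_0)\,e^{-\ii\alpha/2}k_2=-\frac{2\pi\ii N}{\cos(\alpha/2)}\,.
\]
The right-hand side is nonzero and has real part zero. By~\ref{H2}, the numbers $\Re(e^{-\ii\alpha/2}k_2)$ and $-\Re(e^{\ii\alpha/2}k_1)$ are positive for large $N$. Consequently,
\begin{equation}\label{eq:eta}
\bigl(\eta_1'(t_0),\eta_2'(t_0)\bigr)=\sigma\,\bigl(\Re(e^{-\ii\alpha/2}k_2),\,-\Re(e^{\ii\alpha/2}k_1)\bigr)\qquad\text{for some real }\sigma\neq0\,.
\end{equation}
If $t$ is close enough to $t_0$ and $\sigma(t-t_0)>0$, then $\eta_1(t)$ and $\eta_2(t)$ are both positive, and the $2N-2$ other values from Step~2 remain negative. The orbit of $X(t)$ under $F$ then uses exactly the affine maps composing $G_t$. It is a regular cycle of length $N$.

Its barycenter $Y$ satisfies $Y=RY+(\eta_1K_1+\eta_2K_2)/N$, so the average of $\tau$ over the cycle is $(\eta_1\tau_1+\eta_2\tau_2)/N$. This function of $t$ vanishes at $t_0$. By~\eqref{eq:eta}, its derivative at $t_0$ is
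\[
\frac\sigma N\bigl(\tau_1\Re k_2-\tau_2\Re k_1+O(1/N)\bigr)\,,
\]
which is nonzero for large $N$ by~\ref{H4}. Thus $t\in U_q\cap J$ whenever $t$ is close enough to $t_0$ and $\sigma(t-t_0)>0$.
\end{proof}

\subsection{Proofs of the results for four workers and more}\label{subsec:four}
We consider velocities
\begin{equation}\label{eq:velocities}
\bigl(\varepsilon,2\varepsilon,\ldots,(n-4)\varepsilon,\,a,\,b,\,c,\,1\bigr)\qquad\text{with}\quad \varepsilon>0\quad\text{and}\quad (n-4)\varepsilon<b<c<1<a\,.
\end{equation}
For $n=4$, they are simply $(a,b,c,1)$. Write $x\coloneqq x_{n-2}$, $y\coloneqq x_{n-1}$, and $u\coloneqq1-x_n$, and let $\e_x,\e_y$ be the unit vectors of the coordinates $x,y$. Let $A$ be the affine map describing a round without blocking, namely $x'_{i+1}=x_i+v_iu$, and set
\[
g(X)\coloneqq x-x_{n-3}+(b-a)u\qquad\text{and}\qquad B(X)\coloneqq A(X)+g(X)\e_x\,.
\]
In~\eqref{eq:reset}, the minimum is attained at $j=i$, except that for $i=n-3$ it may be attained at $j=n-2$. Hence
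\begin{equation}\label{eq:two-pieces}
f(X)=A(X)-\bigl(-g(X)\bigr)^+\e_x=B(X)-g(X)^+\e_x\,.
\end{equation}
We use this formula to extend $f$ to $\R^{n-1}$. This creates no new cycle.

\begin{lemma}\label{lem:inside}
Every cycle of the extended map lies in $\triangle$.
\end{lemma}

\begin{proof}
With primes denoting the values after one step, we have
\[
y'-x'=g^+\geq0\,,\qquad x_n'-y'=y-x+(c-b)u\,,\qquad u'=x_n-y+(1-c)u\,.
\]
The successive values of $u$ along a cycle thus satisfy $u_{k+1}\geq(1-c)u_k+(c-b)u_{k-1}$. It follows that $\min_k u_k\geq(1-b)\min_k u_k$, so $u\geq0$ on the cycle, and then $x\leq y\leq x_n\leq1$. If $u$ vanished once, it would vanish on the whole cycle. We would then have $x'_{i+1}\leq x_i$ for all $i$ at every step, and so $x_n\leq0$, a contradiction. Hence $u>0$.

When $n>4$, we have $x_2'=\varepsilon u$ and $x'_{i+1}-x'_i=x_i-x_{i-1}+\varepsilon u$ for $2\leq i\leq n-4$, which gives $0=x_1\leq\cdots\leq x_{n-3}$ by induction. In all cases $x'_{n-3}\leq x_{n-3}+(n-4)\varepsilon u$. Since $x'=\min(x_{n-3}+au,x+bu)$, we get $x'-x'_{n-3}>\min(0,x-x_{n-3})$. The smallest value of $x-x_{n-3}$ on the cycle can therefore not be negative.
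\end{proof}

We now bring $f^2$ to the form~\eqref{eq:model}. Set $g_1\coloneqq-g$ and $g_2\coloneqq g\circ A$. The linear part of $B$ sends $\e_x$ to $\e_x+\e_y$, and $g\circ f=g_2-g_1^+$. Thus~\eqref{eq:two-pieces} gives
\begin{equation}\label{eq:two-steps}
f^2=B\circ A-g_1^+\,(\e_x+\e_y)-g_2^+\,\e_x\qquad\text{wherever $g_1$ and $g_2$ are not both positive.}
\end{equation}
Let $R$ be the linear part of $B\circ A$. Suppose that it has two simple eigenvalues $\lambda,\bar\lambda$ with $\Im\lambda>0$, and that its other eigenvalues have modulus smaller than $1$. Then $B\circ A$ has a unique fixed point $X^\star$. Suppose also that $\beta_j\coloneqq-g_j(X^\star)$ is positive for $j=1,2$, and set
\[
h_j\coloneqq g_j/\beta_j\,,\qquad K_1\coloneqq-\beta_1(\e_x+\e_y)\,,\qquad K_2\coloneqq-\beta_2\e_x\,.
\]
Let $V$ and $L$ be a right and a left eigenvector of $R$ for $\lambda$. With a dot denoting the linear part of an affine function, define
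\begin{equation}\label{eq:data}
\bar\omega_2\coloneqq\frac{\dot h_2(V)}{\dot h_1(V)}\qquad\text{and}\qquad k_j\coloneqq\frac{2\,\dot h_j(V)\;LK_j}{\lambda\;LV}\,,
\end{equation}
provided that $\dot h_1(V)\neq0$. We take coordinates $(\zeta,w)$ such that $X-X^\star=\Re\bigl(\zeta V/\dot h_1(V)\bigr)+w$, where $w$ lies in the invariant subspace belonging to the other eigenvalues. Explicitly, $\zeta=2\dot h_1(V)\,L(X-X^\star)/LV$. If
\begin{equation}\label{eq:moduli}
|\lambda|=1\qquad\text{and}\qquad|\omega_2|=1\,,
\end{equation}
then the right-hand side of~\eqref{eq:two-steps} is, in these coordinates, exactly the map $F$ of~\eqref{eq:model}, with $\omega_2,k_1,k_2$ given by~\eqref{eq:data}.

Two consecutive rounds last $u+u'=1-y+(1-c)u$. We take for $\tau$ the linear part of this function, and denote its value at $X^\star$ by $T^\star$. By~\eqref{eq:two-steps} and Lemma~\ref{lem:inside}, a regular cycle of $F$ is part of a stable cycle of the reset function, on which $g$ never vanishes. If $\bar\tau$ is the average of $\tau$ over the regular cycle, the production rate is $2/(T^\star+\bar\tau)$. The conclusion of Lemma~\ref{lem:criterion} therefore provides infinitely many stable cycles with pairwise distinct production rates. It remains to find an arc of velocities, parametrized by $t=\arg(\lambda)/2\pi$, on which~\eqref{eq:moduli} and~\ref{H1}--\ref{H4} hold.

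\begin{proof}[Proof of Theorem~\ref{thm:four}]
Here $n=4$. We work with $(b,c)$ near the segment $[0.56,0.57]\times\{4/5\}$, and use the abbreviations
\[
s\coloneqq1-c\,,\quad P\coloneqq2s+b\,,\quad Q\coloneqq1+bc^2-b^2\,,\quad W\coloneqq1+b-(s+b)^2\,,\quad\rho\coloneqq1-(c-b)^2\,.
\]

\smallskip
\emph{Step 1: the rotation.}
In the coordinates $(x,y,u)$, we have $g=x+(b-a)u$ and
\[
A(x,y,u)=(au,\,x+bu,\,1-y-cu)\,,\qquad B(x,y,u)=(x+bu,\,x+bu,\,1-y-cu)\,.
\]
Hence
\[
R=\begin{pmatrix}0&-b&a-bc\\0&-b&a-bc\\-1&c&c^2-b\end{pmatrix},
\]
whose characteristic polynomial is $z\bigl(z^2-(c^2-2b)z+as-b(c-b)\bigr)$. The first equation in~\eqref{eq:curve} says that $|\lambda|=1$, and from now on we let it define $a$. The eigenvalues are then $0$, $\lambda=e^{\ii\theta}$, and $\bar\lambda$, where $2\cos\theta=c^2-2b$ and $0<\theta<\pi$. With $\mu\coloneqq b+\lambda$, we have
\[
\mu+\bar\mu=c^2\,,\qquad|\mu|^2=s(a-bc)=Q\,,\qquad s(a-s-b)=W\,.
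\]
These identities show that we can take
\[
V=(\bar\mu,\,\bar\mu,\,s)^{\mathsf T}\,,\qquad L=(\mu,\,-b-c\lambda,\,-\lambda\mu)\,,
\]
and that
\[
LV=-2\ii s\lambda\sin\theta\,,\qquad L(\e_x+\e_y)=s\lambda\,,\qquad L\e_x=\mu\,,
\]
\[
\dot g_1(V)=s(a-b)-\bar\mu=\lambda+\rho\neq0\,,\qquad\dot g_2(V)=as+(a-b)(\bar\mu+cs)=-\frac\mu s\,\dot g_1(V)\,.
\]
With $\xi\coloneqq1/\bigl((a+c)s+(1+b)(s+b)\bigr)$, the point $X^\star$ is given by $x=y=(as+b(s+b))\xi$ and $u=s\xi$. The point $A(X^\star)$ has $x=as\xi$ and $u=(s+b)\xi$. Thus
\[
\beta_1=b\xi P>0\qquad\text{and}\qquad\beta_2=b\xi W/s>0\,.
\]

\smallskip
\emph{Step 2: the data of the criterion.}
Substituting into~\eqref{eq:data}, we obtain
\begin{equation}\label{eq:values}
\omega_2=-\frac{P}{W}\,\bar\mu\,,\qquad k_1=-\rho-\ii\,\frac{1+\rho\cos\theta}{\sin\theta}\,,\qquad\frac{k_2}{k_1}=-\frac{\mu^2}{s^2\lambda}=-\frac{\lambda+2b+b^2\bar\lambda}{s^2}\,.
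\end{equation}
In particular $|\omega_2|^2=1+E/W^2$, where $E\coloneqq P^2Q-W^2$, and $E=0$ is the second equation in~\eqref{eq:curve}. Moreover,
\begin{equation}\label{eq:k2}
\Re k_2=\frac{2b\rho(1+b\cos\theta)-1+b^2}{s^2}\qquad\text{and}\qquad\Im(\bar k_1k_2)=-\frac{|k_1|^2(1-b^2)\sin\theta}{s^2}\,.
\end{equation}
The form $\tau$ is the row vector $(0,-1,s)$. Set $\Delta\coloneqq2+2b-c^2$. The identities $(1+b)P+W=\Delta$ and $PQ-(1+b-c^2)W=s^2\Delta$ show that
\[
\tau(\Id-R)^{-1}=\frac1\Delta\Bigl(\frac Ws,\,-P-\frac Ws,\,-\frac Ws\Bigr)\,.
\]
Hence $\tau_1=b\xi P^2/\Delta>0$ and $\tau_2=-b\xi W^2/(s^2\Delta)$. When $E=0$, this gives
\begin{equation}\label{eq:tau}
\tau_1\Re k_2-\tau_2\Re k_1=\tau_1\bigl(\Re k_2-\rho Q/s^2\bigr)\,.
\end{equation}

\smallskip
\emph{Step 3: the arc.}
Let $c=4/5$. For $b=0.56$, we have $E=0.9216\cdot1.0448-0.9824^2<0$. For $b=0.57$, we have $E=0.9409\cdot1.0399-0.9771^2>0$. So $E$ vanishes at some $b_0$ between these values. At this point,
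\begin{gather*}
P\in[0.96,0.97]\,,\qquad Q\in[1.03,1.05]\,,\qquad W\in[0.97,0.99]\,,\qquad\rho\in[0.94,0.95]\,,\\
\cos\theta\in[-0.25,-0.24]\,,\qquad\sin^2\theta\in[0.93,0.95]\,,\qquad1+b\cos\theta\in[0.85,0.87]\,.
\end{gather*}
Bounding term by term, we get
\begin{align*}
\partial_bE&=2PQ+2P^2\cos\theta+2W(2s+2b-1)\in[2.5,2.7]\,,\\
\partial_cE&=-4PQ+2bcP^2-4W(s+b)\in[-6.3,-6]\,.
\end{align*}
Near this point, $\Gamma$ is thus a smooth arc parametrized by $b$. At the point itself,
\[
\sin\theta\,\frac{d\theta}{db}=1-c\,\frac{dc}{db}=1+c\,\frac{\partial_bE}{\partial_cE}\in[0.64,0.69]\,,
\]
so the arc can also be parametrized by $t=\theta/2\pi$.

\smallskip
\emph{Step 4: the four conditions.}
They are open, so we only have to check them at the point with $b=b_0$ and $c=4/5$. By~\eqref{eq:values}, we can take $2\pi\gamma=\pi-\arg(b+e^{\ii\theta})$. Then
\[
\gamma'(t)=\frac1Q\Bigl(\sin\theta\,\frac{db}{d\theta}-1-b\cos\theta\Bigr)\in[0.4,0.7]\,,
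\]
because $\sin\theta\,db/d\theta\in[0.93/0.69,\,0.95/0.64]$. This is~\ref{H1}. Next, $\Re k_1=-\rho$, and~\eqref{eq:k2} gives $\Re k_2\in[5,7]$. Thus $0<(1+\Re k_1)(1+\Re k_2)\leq0.06\cdot8<1$, and~\ref{H2} holds. Condition~\ref{H3} follows from~\eqref{eq:k2}. Condition~\ref{H4} follows from~\eqref{eq:tau}, since $\rho Q/s^2>24$. Lemma~\ref{lem:criterion} applies on a small arc around the point, and this finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
A dense $G_\delta$ subset of an interval is uncountable, so the case $n=4$ follows from Theorem~\ref{thm:four}. Let $n>4$. The formulas defining $A$, $B$, and $g$ make sense for every real $\varepsilon$. For $\varepsilon=0$, the subspace $Z\coloneqq\{x_2=\cdots=x_{n-3}=0\}$ is invariant under $A$ and $B$, which act on it as for four workers, and $R$ is nilpotent on the quotient $\R^{n-1}/Z$. The nonzero eigenvalues of $R$ are then the simple eigenvalues $\lambda,\bar\lambda$ of the four-worker case. The vectors $X^\star$, $\Re V$, $\Im V$, $K_j$, and $(\Id-R)^{-1}K_j$ all lie in $Z$.

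It follows that $\lambda,\omega_2,\beta_j,k_j,\tau_j$ are smooth functions of $(a,b,c,\varepsilon)$ near $(a_0,b_0,4/5,0)$, which take their four-worker values when $\varepsilon=0$. The other eigenvalues of $R$ stay close to $0$, and their invariant subspace varies smoothly.

At $(a_0,b_0,4/5,0)$, we have $\partial_a|\lambda|^2=s\neq0$. Once $a$ is eliminated by the equation $|\lambda|=1$, we have $\partial_c|\omega_2|^2=\partial_cE/W^2\neq0$. By the implicit function theorem, the equations~\eqref{eq:moduli} define $a$ and $c$ as smooth functions of $(b,\varepsilon)$ near $(b_0,0)$. The conditions $\beta_j>0$, $d\theta/db>0$, and~\ref{H1}--\ref{H4} hold at $(b_0,0)$, and hence nearby. For a fixed small $\varepsilon>0$, we obtain an arc of velocities of the form~\eqref{eq:velocities} to which Lemma~\ref{lem:criterion} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:open}]
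Take velocities from the preceding proofs, and $K$ of the cycles found there, with distinct production rates. Formula~\eqref{eq:two-pieces} and Lemma~\ref{lem:inside} only use the order of the velocities, so they remain valid for all nearby velocities with $v_n=1$. The $K$ cycles avoid the hyperplane $g=0$, and their return maps have derivatives of spectral radius smaller than $1$. They therefore persist as stable cycles, and their production rates vary continuously. Rescaling the velocities gives a nonempty open cone, and such a cone contains an integer point.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}}\label{subsec:three}
With two workers, $f(x)=\min(1,r(1-x))$, where $r=v_1/v_2$. This map is a contraction if $r<1$ and an involution if $r=1$. If $r>1$, every orbit other than the fixed point reaches the cycle $\{0,1\}$. There is thus at most one stable cycle.

Consider now three workers, with velocities $(a,b,1)$. The notation of this subsection is independent of that of the previous ones. Set $s\coloneqq(1-b)^+$, and define a self-map of $[0,1]^2$ by
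\[
T(p,q)\coloneqq\bigl(q,\,\max(sq,\,1-bq-ap)\bigr)\,.
\]
By~\eqref{eq:reset}, the point $(x',y')=f(x,y)$ is given by $y'=\min(1,x+b(1-y))$ and $x'=\min(y',a(1-y))$. The continuous maps
\[
\Psi(x,y)\coloneqq(1-y,\,1-y')\qquad\text{and}\qquad\Phi(p,q)\coloneqq\bigl(\min(ap,1-q),\,1-q\bigr)
\]
thus satisfy $f=\Phi\circ\Psi$ and $T=\Psi\circ\Phi$. Since $T^{k+1}=\Psi\circ f^k\circ\Phi$ and $f^{k+1}=\Phi\circ T^k\circ\Psi$, they put the stable cycles of $f$ and of $T$ in one-to-one correspondence. We work with $T$. Set
\[
A(p,q)\coloneqq(q,\,1-bq-ap)\,,\qquad B(p,q)\coloneqq(q,\,sq)\,,\qquad\varphi(p,q)\coloneqq1-(b+s)q-ap\,.
\]
Then $T=A$ where $\varphi\geq0$, and $T=B$ where $\varphi\leq0$. Call a point \emph{blocked} if $\varphi<0$, and \emph{free} otherwise. Blocked points are sent to the segment $\Lambda\coloneqq\{(q,sq)\colon0\leq q\leq1\}$. The fixed point of $A$ is $X^\star\coloneqq\frac1{1+a+b}(1,1)$. It satisfies $\varphi(X^\star)>0$ and lies strictly above the line spanned by $\Lambda$.

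A stable cycle other than $\{X^\star\}$ contains a blocked point. Otherwise, since the free points form a convex set, shrinking the cycle slightly toward $X^\star$ would give other cycles arbitrarily close to it. For a cycle with a blocked point, a \emph{run} is a maximal sequence of consecutive free points.

\begin{lemma}\label{lem:runs}
For every integer $J$, there are finitely many stable cycles with a blocked point whose runs all have length at most $J$.
\end{lemma}

\begin{proof}
Let $Z_J$ be the finite set consisting of the two ends of $\Lambda$ and of the zeros on $\Lambda$ of those functions $\varphi\circ A^j$, $0\leq j\leq J$, that are not constant on $\Lambda$. We prove that each cycle $C$ as in the statement attracts a point of $Z_J$. This suffices, since no point is attracted by two cycles.

Let $m$ be the length of $C$, and let $X\in C$ be the image of a blocked point of $C$. The map $T^m$ is continuous and piecewise affine, and it sends a neighborhood of $X$ into $\Lambda$. If one of its one-sided slopes along $\Lambda$ at $X$ is nonnegative, we choose this side and set $N\coloneqq m$. Otherwise $T^m$ exchanges the two sides of $X$; we then choose either side and set $N\coloneqq2m$.

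The points of $\Lambda$ close to $X$ on the chosen side all use the same sequence $H_1,\ldots,H_N\in\{A,B\}$ during their first $N$ steps, and $H_N=B$. Write $G_k\coloneqq H_k\circ\cdots\circ H_1$ and $G_0\coloneqq\Id$. Let $\Lambda'$ be the set of $Y\in\Lambda$ such that, for every $k<N$,
\[
\varphi(G_k(Y))\geq0\ \text{ if }H_{k+1}=A\,,\qquad\text{and}\qquad\varphi(G_k(Y))\leq0\ \text{ if }H_{k+1}=B\,.
\]
It is a closed segment of positive length containing $X$. On $\Lambda'$, we have $T^k=G_k$ for $k\leq N$, and
\begin{equation}\label{eq:slope}
T^N(Y)=X+\sigma(Y-X)\qquad\text{for some }\sigma\geq0\,.
\end{equation}
If $\sigma=1$, then $C$ is not an isolated cycle. If $\sigma>1$, then orbits starting arbitrarily close to $X$ pass through a given point of $\Lambda'\setminus C$. Both contradict stability, so $\sigma<1$ and $C$ attracts all of $\Lambda'$.

Let $Y$ be an end of $\Lambda'$. If it is an end of $\Lambda$, we are done. Otherwise $\varphi(G_k(Y))=0$ for some $k<N$ such that $\varphi\circ G_k$ is not constant on $\Lambda$. Write $G_k=A^j\circ G_i$, where $H_{i+1}=\cdots=H_k=A$ and either $i=0$ or $H_i=B$. The $j$ points $T^i(X),\ldots,T^{k-1}(X)$ are free, so $j\leq J$. The map $G_i$ sends the line spanned by $\Lambda$ into itself, so $\varphi\circ A^j$ is not constant on $\Lambda$. Its zero $T^i(Y)$ belongs to $Z_J$ and is attracted by $C$.
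\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
By Lemma~\ref{lem:runs}, it suffices to bound the lengths of the runs of stable cycles in terms of $a$ and $b$. A run of length $j$ starts at a point $Y\in\Lambda$, and $A^j(Y)$ is a blocked point of $[0,1]^2$. The eigenvalues of the linear part of $A$ are the roots of $z^2+bz+a$. We distinguish five cases.

\smallskip
\emph{Case $b<1+a$ and $a<1$.} Both eigenvalues have modulus smaller than $1$. The segments $A^j(\Lambda)$ shrink to $X^\star$, and contain no blocked point when $j$ is large.

\smallskip
\emph{Case $b<1+a$ and $a>1$.} Both eigenvalues have modulus larger than $1$. Since $\Lambda$ is compact and does not contain $X^\star$, the segment $A^j(\Lambda)$ is disjoint from $[0,1]^2$ when $j$ is large.

\smallskip
\emph{Case $b<2$ and $a=1$.} For a suitable Euclidean norm, $A$ is a rotation around $X^\star$. If it has finite order, this order bounds the runs. Suppose that it has infinite order. Let $r$ be the distance from $X^\star$ to the line spanned by $\Lambda$, and let $X_0$ be the point of the line where it is attained. A point $X$ is blocked exactly when $A(X)$ is strictly below the line, and $T(X)$ is then obtained by moving $A(X)$ vertically up to the line. The distance to $X^\star$ has a negative derivative in the upward direction at $X_0$, and hence near $X_0$. The part of the disk of center $X^\star$ and radius $r+\varepsilon$ that lies below the line shrinks to $X_0$ as $\varepsilon\to0$.

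For some $\varepsilon>0$, the map $T$ therefore strictly decreases the distance to $X^\star$ at the blocked points of this disk. As it preserves the distance at free points, a cycle with a blocked point avoids the disk. There is an open arc of directions, as seen from $X^\star$, in which all points outside the disk are strictly below the line. An irrational rotation enters this arc within a bounded number of steps, and this bounds the runs.

\smallskip
\emph{Case $b\geq1+a$ and $a<1$.} Here $s=0$. Write the points of an orbit as $(u_{k-1},u_k)$. The number $u_{k+1}+bu_k+au_{k-1}-1$ is nonnegative, and it is zero unless $u_{k+1}=0$. Its product with $u_{k+1}-u_{k-1}$ is thus nonpositive. This can be rewritten as
\begin{equation}\label{eq:energy}
\mathcal E(u_k,u_{k+1})+\frac{1-a}2\,(u_{k+1}-u_{k-1})^2\leq\mathcal E(u_{k-1},u_k)\,,
\end{equation}
where $\mathcal E(p,q)\coloneqq\frac{1+a}2(p^2+q^2)+bpq-p-q$. Every cycle has therefore length at most $2$.

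\smallskip
\emph{Case $b\geq1+a$ and $a\geq1$.} Again $s=0$. We show that a stable cycle with a blocked point contains $(0,0)$, so that there is at most one such cycle. Suppose it does not, and consider the sequence $H_1,\ldots,H_N$ from the proof of Lemma~\ref{lem:runs}. Since $B(\Lambda)=\{(0,0)\}$, we have $H_1=A$, and no two consecutive terms are equal to $B$. Hence $G_N$ is a composition of maps $B\circ A^j$ with $j\geq1$. The slope of $B\circ A^j$ along $\Lambda$ is the number $\delta_j$ given by
\begin{equation}\label{eq:delta}
\delta_0=0\,,\qquad\delta_1=-a\,,\qquad\delta_{j+1}=-b\delta_j-a\delta_{j-1}\,.
\end{equation}
By induction, $|\delta_{j+1}|\geq(b-a)|\delta_j|\geq|\delta_j|$, and so $|\delta_j|\geq a\geq1$ for all $j\geq1$. The slope $\sigma$ in~\eqref{eq:slope} is then at least $1$, which contradicts stability.
\end{proof}

\section{Complementary discussion}

\subsection{Two stable cycles with three workers}
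In Theorem~\ref{thm:three}, ``finitely many'' cannot be replaced by ``at most one.'' This is so even when $v_3<v_1<v_2$, where the $3$-cycle $(0,1,1)$, $(0,0,1)$, $(0,0,0)$ is reported to be the only stable cycle~\cite[Section~3.1]{ADLM}. Take the velocities $(9,12,8)$, so that $a=9/8$ and $b=3/2$ in Section~\ref{subsec:three}. From the positions $(0,0,45/64)$, the successive values of $1-x_3$ are
\[
\frac{19}{64},\ \ \frac{71}{128},\ \ 0,\ \ \frac{385}{1024},\ \ \frac{893}{2048},\ \ 0,\ \ \frac{8347}{16384},\ \ \frac{7727}{32768},\ \ \frac{9587}{131072},\ \ \frac58,\ \ 0,
\]
and then they repeat. The function $\varphi$ does not vanish on this $11$-cycle, which has a run of length~$4$. By~\eqref{eq:delta}, we have $\delta_4=ab(b^2-2a)=0$. Thus $T^{11}$ is constant near $(5/8,0)$, and the cycle is stable. The $3$-cycle is stable too, since it has two consecutive blocked points and $B\circ B$ is constant.

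\subsection{Region 2}
Inequality~\eqref{eq:energy} also explains the experiments reported in~\cite{ADLM} for $v_1<v_3$ and $v_1+v_3<v_2$. It implies that $u_{k+1}-u_{k-1}\to0$ along every orbit. For these velocities, the only fixed points of $T^2$ are $X^\star$, $(\frac1{1+a},0)$, and $(0,\frac1{1+a})$, so every orbit of $T^2$ converges to one of them. The bucket brigade thus converges either to its fixed point or to the alternation between $(0,v_1/(v_1+v_3),1)$ and $(0,0,v_1/(v_1+v_3))$.

\subsection{Open questions}
The bound given by the proof of Theorem~\ref{thm:three} depends on the velocities. We do not know whether the number of stable cycles of three workers is bounded by an absolute constant. For four workers, integer velocities give arbitrarily many stable cycles, but we do not know whether they can give infinitely many. Finally, the production rates that we construct converge to $2/T^\star$, so all but finitely many of them are very close to each other. It would be useful to know how far apart the production rates of two stable cycles of the same team can be.

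\begin{thebibliography}{9}

\bibitem{ADLM}
Y.~Alghouass, A.~Driouch, M.~Lagmah, and F.~Meunier.
\newblock Bucket brigades: uniqueness of the fixed point and three-worker asymptotics.
\newblock arXiv:2604.17127, 2026.

\bibitem{BBE}
J.~J. Bartholdi, L.~A. Bunimovich, and D.~D. Eisenstein.
\newblock Dynamics of two- and three-worker ``bucket brigade'' production lines.
\newblock {\em Operations Research}, 47(3):488--491, 1999.

\bibitem{BE}
J.~J. Bartholdi and D.~D. Eisenstein.
\newblock A production line that balances itself.
\newblock {\em Operations Research}, 44(1):21--34, 1996.

\bibitem{Newhouse}
S.~E. Newhouse.
\newblock Diffeomorphisms with infinitely many sinks.
\newblock {\em Topology}, 13:9--18, 1974.

\bibitem{Simpson}
D.~J.~W. Simpson.
\newblock Sequences of periodic solutions and infinitely many coexisting attractors in the border-collision normal form.
\newblock {\em International Journal of Bifurcation and Chaos}, 24, 2014. arXiv:1312.2651.

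\bibitem{ST}
D.~J.~W. Simpson and C.~P. Tuffley.
\newblock Subsumed homoclinic connections and infinitely many coexisting attractors in piecewise-linear maps.
\newblock {\em International Journal of Bifurcation and Chaos}, 27, 2017. arXiv:1611.00067.

\bibitem{Singer}
D.~Singer.
\newblock Stable orbits and bifurcation of maps of the interval.
\newblock {\em SIAM Journal on Applied Mathematics}, 35(2):260--267, 1978.

\bibitem{SG}
I.~Sushko and L.~Gardini.
\newblock Center bifurcation for two-dimensional border-collision normal form.
\newblock {\em International Journal of Bifurcation and Chaos}, 18(4):1029--1050, 2008.

\end{thebibliography}

\end{document}
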